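# Second-order regret for online economic control under hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a constrained dynamical system whose economic cost function varies over time and is revealed only after the input has been applied. Known guarantees for this problem are of first order in the variation of the costs. We show that the regret against the optimal trajectory in hindsight is of second order, up to a logarithmic factor. We consider smooth nonlinear systems that are strictly dissipative for each frozen cost and satisfy a constraint qualification. For these, we give an algorithm that never violates a constraint and has regret $O(S\log^2(2T/S))$, where $T$ is the horizon and $S\in[1,T]$ bounds the sum of squared changes of the cost gradients. The full logarithmic factor is necessary exactly when the active constraints have a real zero greater than one. If $\rho_*$ is the smallest such zero and $\alpha$ is the curvature of the costs, then the minimax regret lies asymptotically between $1/9$ and $1$ times
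$$\frac{2}{\pi^2\alpha}\,S\,\log_{\rho_*}^2(T/S).$$
This expression is asymptotically exact for linear systems with convex constraints of which at most one is active at each steady state.

## I. INTRODUCTION

Many systems must be operated under prices or demands that change in an unforeseen way. The usual strategy is to track the steady state that is optimal for the most recent cost. Nonhoff and Müller [1] analyze this strategy for economic costs and linear systems described by data, using online convex optimization (OCO). Their stated goal is to come close to the optimal trajectory in hindsight. Since that trajectory is hard to characterize, they compare with the optimal steady states instead, and bound the resulting regret by the path length of these steady states. They leave hard constraints open. This paper asks how much is lost against the optimal trajectory itself when hard constraints are present, and whether any other strategy can lose less.

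OCO-based controllers with constraints are available for linear systems [2], nonlinear systems [3], and systems with disturbances [4]. Their bounds are also linear in a path length. Other works compare with a fixed policy or a fixed steady state [5], [6]. Economic costs pose a particular difficulty, because their optimal steady states typically lie on the boundary of the constraint set. There, every safety margin has a cost of first order.

A second line of work uses the hindsight optimum as the benchmark. For unconstrained linear systems, [7] bounds the regret by the first-order variation of the optimal steady states and of associated bias functions. Bounds in terms of squared variation are known without dynamics [8] and for unconstrained linear quadratic control [9]. Constraints and nonlinear dynamics are treated in [10]. That analysis requires decaying sensitivity of the optimal control problem and sufficiently accurate forecasts. It gives regret of order $\sqrt{TE}+E$, where $E$ accumulates squared forecast errors, so it is again of first order.

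We make three contributions. First, we determine the optimal cost in hindsight up to a second-order error. It is the steady-state cost plus an explicit first-order term, so part of the regret measured in [1] is also incurred with complete foresight. Second, we give an algorithm with second-order regret under hard constraints, for nonlinear systems and without forecasts. If the costs change by $v$ per step, it loses $O(v^2\log^2(1/v))$ per step, where first-order bounds give $O(v)$. For $v=T^{-1/2}$, this replaces $\sqrt T$ by $\log^2T$. Third, we prove a lower bound for all causal controllers. When the active constraints have a real zero greater than one, it matches the upper bound within a factor of nine, and exactly for a broad class of linear systems. The leading term depends on the system only through the smallest such zero.

Several ingredients are classical. Rotated costs and dissipativity come from economic model predictive control [11]–[13], as does the link between storage functions and steady-state multipliers [14]. Real unstable zeros are known to force a trade-off between undershoot and speed [15] and to obstruct constrained stabilization [16]. Our safety margins imitate the central path of interior-point methods [17].

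Section II states the problem, Section III the algorithm, and Section IV the main results. Section V gives examples and Section VI concludes. The longer proofs are in the appendix.

*Notation:* Norms are Euclidean. The shift operator is $(\sigma\theta)_t=\theta_{t+1}$, and polynomials in $\sigma$ act on sequences accordingly. We write $\log_\rho^2 x=(\ln x/\ln\rho)^2$. The positive constants $C,c$ may change from line to line. They may depend on the system, on the constants in the assumptions, and on fixed design parameters. They never depend on $T$, $S$, $\varepsilon$, or the cost sequence.

## II. SETTING

We consider the system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. We write $w_t=(x_t,u_t)$ and $z_t=(u_t,y_t)=g(w_t)$. The constraints are
$$z_t\in Z=\{z: s_i(z)\ge0,\ i=1,\dots,n_c\}.$$
The set $Z$ is compact, and $f,h,s_i$ are twice continuously differentiable. We call $s_i(w):=s_i(g(w))$ a *slack*. Points and trajectories are *admissible* if all their slacks are nonnegative.

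Let $\mathcal E$ be the set of admissible $w$ with $f(w)=x$. Let $\mathcal E^\circ\subset\mathcal E$ consist of the steady states whose slacks are all positive. We denote the Jacobian of $f$ at $w$ by $[A_w\ B_w]$.

**Assumption 1.**

(i) The pair $(A_w,B_w)$ is controllable for every $w\in\mathcal E$.

(ii) There is $c_o$ such that $\|w_0-\bar w\|\le c_o\sum_{t=0}^{n-1}\|z_t-g(\bar w)\|$ for every admissible trajectory of length $n$ and every $\bar w\in\mathcal E$.

(iii) The set $\mathcal E^\circ$ is connected, and the system starts at rest at a known point of $\mathcal E^\circ$.

Condition (ii) is an observability condition and is trivial if $y=x$. It implies that $\mathcal E$ is compact and that all admissible trajectories starting at a steady state stay in one bounded set. All Taylor estimates below refer to this set.

For $w\in\mathcal E$ and a set $\mathcal I$ of constraints, define
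$$P_{w,\mathcal I}(\rho)=\begin{bmatrix}A_w-\rho I_n&B_w\\ \partial_xs_{\mathcal I}(w)&\partial_us_{\mathcal I}(w)\end{bmatrix}.$$
We write $P_w(\rho)$ when $\mathcal I$ is the set of constraints active at $w$.

**Assumption 2.** The matrix $P_w(1)$ has full row rank for every $w\in\mathcal E$.

This is the linear independence constraint qualification for the steady-state problem. We require neither strict complementarity nor a qualification along trajectories. Section V-C shows that the assumption cannot be dropped.

**Definition 1.** A real number $\rho>1$ is a *constraint zero* if, for some $w\in\mathcal E$, the matrix $P_w(\rho)$ has a left null vector $(v,\gamma)\ne0$, where $v\in\mathbb R^n$. The zero is *one-signed* if $w$ and the null vector can be chosen with $\gamma\ge0$. We denote by $\rho_*$ the infimum of all constraint zeros, with $\rho_*=\infty$ if there are none.

For every $\rho\in[1,\rho_*)$ there is $c_0>0$ such that, with $\mathcal I^+(w)=\{i:s_i(w)\le c_0\}$,
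$$\|P_{w,\mathcal I^+(w)}(\varrho)^\top\xi\|\ge c_0\|\xi\|\quad\text{for all }\xi,\ w\in\mathcal E,\ \varrho\in[1,\rho].\tag{2}$$
Otherwise, let $c_0\to0$ and pass to a convergent subsequence of counterexamples with a constant index set. The limit gives a left null vector of some $P_w(\varrho)$ with $\varrho\in[1,\rho]$, which is impossible. The same limit argument shows that $\rho_*>1$, and that $\rho_*$ is itself a constraint zero if it is finite.

The benchmark is the optimal control problem
$$J^*=\min_u\ \sum_{t=0}^{T-1}L_t(z_t)\quad\text{s.t. (1) and } z_t\in Z.\tag{3}$$
A controller chooses $u_t$ knowing only the costs $L_0,\dots,L_{t-1}$, and it must satisfy the constraints. Its regret is
$$\mathcal R=\sum_{t=0}^{T-1}L_t(z_t)-J^*.$$
We measure variation by
$$\|L-L'\|_\nabla=\sup_{z\in\operatorname{conv}Z}\|\nabla L(z)-\nabla L'(z)\|,\qquad\delta_t=\|L_t-L_{t-1}\|_\nabla .$$
Throughout, $S$ is any number with $\sum_{t=1}^{T-1}\delta_t^2\le S$.

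**Assumption 3.** There are constants $\alpha,l_z,G>0$ and $c_V\ge0$ such that every cost $L$ has the following properties.

(i) On $\operatorname{conv}Z$, the gradient $\nabla L$ is $l_z$-Lipschitz and has norm at most $G$.

(ii) There are $\bar w=(\bar x,\bar u)\in\mathcal E$, $\lambda\in\mathbb R^n$, and a function $V$ with $|V(x)-\lambda^\top(x-\bar x)|\le c_V\|x-\bar x\|^2$, such that, with $\zeta=g(\bar w)$,
$$L(z)-L(\zeta)+V(x)-V(f(w))\ge\tfrac\alpha2\|z-\zeta\|^2\quad\text{for all admissible }w.\tag{4}$$

Inequality (4) is strict dissipativity with a quadratic rate, and $\zeta$ is the optimal steady state. Dissipativity is the standard condition under which steady-state operation is optimal for a constant cost, and it is close to necessary for this [13]. No convexity is assumed, and $V$ may depend on $L$ in any way. The next lemma shows that the systems and costs of [1], with constraints added, are covered.

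**Lemma 1.** Let (1) be linear, controllable and observable, let all $s_i$ be concave, and let the system start at rest in $\mathcal E^\circ$. Then Assumption 1 holds, and every $\alpha$-strongly convex differentiable cost satisfies Assumption 3(ii) with $c_V=0$. If at most one constraint is active at each steady state, then Assumption 2 holds and every constraint zero is one-signed.

*Proof.* Assumption 1(i) and (ii) are immediate, and $\mathcal E^\circ$ is convex. By Slater's condition, the optimal steady state has multipliers $\lambda$ and $\mu\ge0$ with
$$\nabla L(\zeta)^\top(z-\zeta)+\lambda^\top(x-f(w))=\sum_i\mu_i\nabla s_i(\zeta)^\top(z-\zeta).$$
By concavity and complementarity, the right-hand side is at least $\mu^\top s(z)\ge0$. Strong convexity gives (4).

Now let a single constraint be active at $w$. The direction from $w$ to a point of $\mathcal E^\circ$ lies in the kernel of the first block row of $P_w(1)$, which has rank $n$. By concavity, it does not lie in the kernel of the last row. Hence Assumption 2 holds. Finally, $\gamma$ is a scalar, so its sign can be chosen. ∎

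For a cost $L$, define the rotated cost
$$r(w)=L(z)-L(\zeta)+\lambda^\top(x-f(w)).$$
Quantities that belong to $L'$ or $L_t$ carry a prime or the index $t$.

**Lemma 2.** Let Assumptions 1–3 hold. Every cost has a multiplier $\mu\ge0$ with $\mu_is_i(\bar w)=0$ and $\nabla r(\bar w)=\sum_i\mu_i\nabla s_i(\bar w)$. The vectors $\lambda$ and $\mu$ are uniformly bounded. For two costs, let $D=\|L-L'\|_\nabla$ and
$$\Delta(L,L')=\|\bar w-\bar w'\|+\|s(\bar w)-s(\bar w')\|+\|\mu-\mu'\|.$$
Then, for a constant $C_1$ and all admissible $w$ in the bounded set above,
$$\Delta(L,L')+\|\lambda-\lambda'\|\le C_1D,\tag{5}$$
$$r(w)\le\mu^\top s(w)+C\|w-\bar w\|^2,\tag{6}$$
$$-CD\|w-\bar w'\|\le r(w)-r'(w)\le\frac{D^2}{2\alpha}+CD\|w-\bar w'\|.\tag{7}$$

*Proof.* The left-hand side of (4) is minimal at $\bar w$ and differs from $r$ by $O(\|w-\bar w\|^2)$. Assumption 2 therefore gives $\mu$, and Taylor's theorem gives (6). With $\mathcal I=\mathcal I^+(\bar w)$, stationarity reads
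$$\nabla(L\circ g)(\bar w)=P_{\bar w,\mathcal I}(1)^\top(\lambda,\mu_{\mathcal I}).$$
Hence (2) bounds the multipliers.

By (4), both $L(\zeta')-L(\zeta)$ and $L'(\zeta)-L'(\zeta')$ are at least $\frac\alpha2\|\zeta-\zeta'\|^2$. Their sum is at most $D\|\zeta-\zeta'\|$. Thus $\|\zeta-\zeta'\|\le D/\alpha$ and
$$0\le L(\zeta')-L(\zeta)\le D\|\zeta-\zeta'\|-\tfrac\alpha2\|\zeta-\zeta'\|^2\le\frac{D^2}{2\alpha}.$$
Assumption 1(ii) gives $\|\bar w-\bar w'\|\le CD$. If $D$ is small, every constraint active at $\bar w'$ belongs to $\mathcal I$. Subtracting the two stationarity equations and using (2) then gives (5). For the remaining $D$, (5) follows from boundedness.

Finally, $r-r'$ equals $L(\zeta')-L(\zeta)$ at $\bar w'$, and it changes by at most $CD\|w-\bar w'\|$ between $\bar w'$ and $w$. This proves (7). ∎

## III. ALGORITHM

The algorithm keeps a *level* $a$, which is the size of the change in the cost that it can currently follow in bounded time. Given a parameter $M\ge1$, a cost $L$ and a level $0<a\le1/M$, define the desired slacks
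$$b_i(L,a)=s_i(\bar w)+\frac{Ma^2}{\mu_i+Ma}.\tag{8}$$
An expensive constraint thus receives a margin of order $a^2$, and a cheap one a margin of order $a$. In both cases the margin costs $O(a^2)$ per step.

A *setpoint* $q(L,a)$ is a steady state with
$$\|q(L,a)-\bar w\|\le C_0a,\qquad \tfrac12b_i(L,a)\le s_i(q(L,a))\le2b_i(L,a)\ \text{ for all }i.\tag{9}$$
A *transition* of length $N$ between two steady states is an admissible trajectory that takes the state of the first to the state of the second in $N$ steps.

**Lemma 3.** Let Assumptions 1–3 hold and fix $\rho\in(1,\rho_*)$. There are $C_0$ and $N_0$ such that, for every $\Lambda\ge2$, there are $M$, $N_m$, $C$ and $N_c\le2\log_\rho\Lambda+N_0$ with the following properties. Setpoints exist for all costs and all levels in $(0,1/M]$. For levels $a,a'$ in this interval:

(a) If $a'=\Lambda a$, there is a transition of length $N_c$ from $q(L,a)$ to $q(L,a')$.

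(b) Let $a/\Lambda\le a'\le\Lambda a$, and let $\Delta(L,L')\le a$ or $a=1/M$. Then there is a transition of length $N_m$ from $q(L,a)$ to $q(L',a')$. If $a=1/M$, it may start from the initial steady state instead.

Along these transitions, with $\bar w$ and $r$ belonging to $L$,
$$\|w_t-\bar w\|\le Ca,\qquad r(w_t)\le Ca^2.\tag{10}$$

The proof is in Appendix A.

> **Algorithm 1: Steady-state tracking with adaptive margins**
>
> Given $\varepsilon\in(0,1]$ and the parameters of Lemma 3, set $j_{\max}=\lceil\frac12\log_\Lambda(1/\varepsilon)\rceil$ and $a_{\min}=\Lambda^{-j_{\max}}/M$.
>
> Rest for one step and set $a=1/M$. Then repeat the following, where $t$ is the current time and $\hat L$ is the stored cost.
>
> **Move.** If $a=1/M$ or $\Delta(\hat L,L_{t-1})\le a$, set $a'=\max\{a/\Lambda,a_{\min}\}$. Apply transition (b) to reach $q(L_{t-1},a')$. Store $\hat L=L_{t-1}$ and $a=a'$.
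>
> **Climb.** Otherwise, apply transition (a) to reach $q(\hat L,\Lambda a)$, and replace $a$ by $\Lambda a$.

While the cost is quiet, the algorithm follows it and shrinks its margins. After a larger change, it stays near the old optimum and widens the margins until it can follow. The speed of this climb is limited by $\rho_*$.

Each operation requires steady-state computations and one trajectory problem whose horizon is independent of $T$ and $\varepsilon$. This is more work than the single gradient step of [1]. In the setting of Lemma 1, the trajectory problem is convex.

## IV. THEORETICAL RESULTS

We first determine the value of problem (3). Define
$$\Gamma=\sum_{t=0}^{T-1}L_t(\zeta_t)+\sum_{t=0}^{T-2}\lambda_t^\top(\bar x_{t+1}-\bar x_t).\tag{11}$$

**Theorem 1.** Under Assumptions 1–3, $|J^*-\Gamma|\le C(1+S)$.

The proof is in Appendix B. The second sum in (11) is a discrete line integral, analogous to the geometric phase of adiabatic theory [18]. By Theorem 1, the steady-state regret of [1] splits as
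$$\sum_t\big(L_t(z_t)-L_t(\zeta_t)\big)=\sum_t\lambda_t^\top(\bar x_{t+1}-\bar x_t)+\mathcal R+O(1+S).$$
The first term on the right is bounded by a multiple of the path length, can have either sign, and is the same for every controller. The price of not knowing the costs is $\mathcal R$, which we bound next.

**Theorem 2.** Let Assumptions 1–3 hold and let $\bar\rho\in(1,\rho_*)$. The parameters of Algorithm 1 can be chosen so that, for all $T$, all $\varepsilon\in(0,1]$ and all cost sequences, the constraints hold at all times and
$$\mathcal R\le\frac{2}{\pi^2\alpha}\,S\log^2_{\bar\rho}(1/\varepsilon)+C\,(1+S+\varepsilon T).$$

The proof is in Appendix C. For $1\le S\le T$, the choice $\varepsilon=S/T$ gives $\mathcal R=O(S\log^2(2T/S))$. The choice $\varepsilon=1/T$ needs no knowledge of $S$ and gives $\mathcal R=O(1+S\log^2(2T))$.

Let $\mathcal R^*(T,S)$ be the infimum, over all controllers, of the worst expected regret over cost sequences that satisfy Assumption 3 with fixed constants and have $\sum_t\delta_t^2\le S$. The controllers may be randomized and may know the system, $T$ and $S$.

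**Theorem 3.** Let Assumptions 1 and 2 hold, and let $l_z>\alpha$ and $G>\alpha\operatorname{diam}Z$. As $T/S\to\infty$ with $S\ge1$, the following hold.

(i) If $\rho_*=\infty$, then $\mathcal R^*(T,S)=o(S\ln^2(T/S))$.

(ii) If $\rho_*<\infty$, then
$$\frac19-o(1)\ \le\ \frac{\mathcal R^*(T,S)}{\frac{2}{\pi^2\alpha}\,S\log_{\rho_*}^2(T/S)}\ \le\ 1+o(1).$$

(iii) If $\rho_*<\infty$ is one-signed, the system is linear and the $s_i$ are concave, then the ratio in (ii) tends to $1$.

All three statements remain true if the costs are also required to be $\alpha$-strongly convex on $\operatorname{conv}Z$.

The proof is in Appendix D. In cases (ii) and (iii), moving between steady states is therefore an optimal strategy, up to the stated factor. The dimensions, the poles, the other zeros and the condition number $l_z/\alpha$ do not appear in the bounds on the leading term.

The formula has a simple interpretation. At an expensive constraint, a controller can afford an average margin of only about $S/T$. The zero lets this margin grow by at most a factor $\rho_*$ per step, which delays the response by $H\approx\log_{\rho_*}(T/S)$ steps. By Wirtinger's inequality, such a delay costs up to $2H^2/(\pi^2\alpha)$ per unit of squared variation.

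**Remark 1 (Data-driven control).** Exact, persistently exciting data, as assumed in [1], determine the behavior of a linear system [19]. They therefore determine $\rho_*$ and everything that Algorithm 1 needs. The algorithm reads no output measurements, so arbitrary measurement noise has no effect. Unlike [1], we require a known initial condition in order to guarantee the constraints.

## V. EXAMPLES

### A. Inverse response

Let $y_t=2u_{t-1}-u_t$, with $|y_t|\le1$ and $|u_t|\le2$. Lemma 1 applies and $\rho_*=2$. For $\alpha$-strongly convex costs, Theorem 3(iii) gives
$$\mathcal R^*(T,S)=(1+o(1))\,\frac{2}{\pi^2\alpha}\,S\log_2^2(T/S).$$
The system $y_t=(2u_{t-1}+u_t)/3$ is also non-minimum phase, but its zero is $-2$. With the same constraints, its minimax regret is $o(S\ln^2(T/S))$.

### B. The first-order term

Let $x_{t+1}=u_t$ and $y_t=x_t$, let $Z$ be a large ball, and let
$$L_t=\tfrac12(u-\theta_t-\nu_t)^2+\tfrac12(y-\theta_t+\nu_t)^2,\qquad(\theta_t,\nu_t)=(\cos vt,\pm\sin vt),$$
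where $0<v\le1$. Then $\bar x_t=\theta_t$, $\lambda_t=-\nu_t$ and $\delta_t^2\le2v^2$. By Theorem 1, the hindsight optimum has steady-state regret $\pm\frac T2\sin v+O(1+v^2T)$. Hence no controller has a second-order bound against the benchmark of [1].

### C. Failure of the constraint qualification

Take two inputs $(u_t,v_t)$, the output $y_t=u_t+v_t-v_{t-1}$ and $Z=[-1,1]^3$, starting at rest at the origin. Assumption 2 fails where $u=y=1$. We show that $\mathcal R^*(T,S)\ge c\sqrt{TS}$ for $S\ge1$ and large $T/S$, already for $\alpha=l_z=1$ and $G=5$.

Use the costs $L_t=\frac12\|z-(1,\theta_t,1)\|^2+(1-u)+(1-y)$. The stage cost is at least $\frac12(v_t-\theta_t)^2+|v_t-v_{t-1}|$, and this value is attainable up to $\frac12(v_t-v_{t-1})^2$. Let $\eta=1/100$, let $K$ be the smallest multiple of $100$ with $K^4\ge T/S$, and let $\beta=1/K$.

In each episode, $\theta$ rests at $0$ for $K/\eta^3$ steps and rises linearly to $\beta$ in $\eta K$ steps. It stays there for $2K$ or $4K$ steps, according to a fair coin. It then returns in $\eta K$ steps and rests for another $K/\eta^3$ steps. A number of episodes of order $T/K$ fits into the horizon, with total squared variation at most $S$.

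If $v_t\ge\eta\beta$ throughout a rest period, the episode costs more than $4\beta$. Suppose this happens for neither outcome of the coin. Let $k\beta$ be the maximum of $v_t$ over the first $2K$ plateau steps, clipped to $[0,\beta]$. It does not depend on the coin. Let $k'\beta\ge k\beta$ be the clipped maximum over the long plateau. The two outcomes cost at least
$$\big(2k+(1-k)^2-2\eta\big)\beta\quad\text{and}\quad\big(2k'+(1-k)^2+(1-k')^2-2\eta\big)\beta.$$
In all cases, the mean cost is thus at least $(\frac43-2\eta)\beta$.

In hindsight, take $v_t=\beta/2$ on long plateaus and $v_t=0$ otherwise. This has mean cost at most $(\frac54+\eta+\beta)\beta$. The expected regret is at least $\beta/24$ per episode, and hence at least $cT/K^2\ge c\sqrt{TS}$ in total.

## VI. CONCLUSION

Under a standard constraint qualification, tracking optimal steady states solves the time-varying economic control problem to second order, up to a logarithmic factor, even with hard constraints and nonlinear dynamics. When the active constraints have a real zero greater than one, the smallest such zero determines the minimax regret within a factor of nine, and exactly in the linear, convex, one-signed case.

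We have not determined the exact constant in the remaining cases, nor the exact order when $\rho_*=\infty$. The analysis also assumes an exact model or exact data and no process noise. These are natural questions for further work.

## APPENDIX

### A. Proof of Lemma 3

We use the following form of Graves' theorem [20]. Let $F$ have a Lipschitz derivative on the unit ball around $w$, and let $F'(w)$ be surjective. Then, for $\|e\|\le c$, there is $w'$ with $F(w')=F(w)+e$ and $\|w'-w\|\le C\|e\|$. The constants depend only on the Lipschitz constant and on a lower bound for the smallest singular value of $F'(w)$.

The main step is the following result.

**Lemma 4.** Fix $\rho\in(1,\rho_*)$. For all $R,R'\ge1$ there are $N_1=N_1(R')$ and $K=K(R,R')$ with the following property. Suppose $q,q'\in\mathcal E^\circ$ satisfy, for all $i$,
$$s_i(q)/R'\le s_i(q')\le R\,s_i(q),\qquad K\|q'-q\|^2\le\min\{1,s_i(q)\}.\tag{12}$$
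Then there is a transition from $q$ to $q'$ of length $\lceil\log_\rho R\rceil+N_1$ with $\|w_t-q\|\le K\|q'-q\|$ and $s_i(w_t)\le Ks_i(q)$ for all $i$.

*Proof.* **Step 1: Decoupling.** Let $d=q'-q$, $\mathcal I=\mathcal I^+(q)$ and $P=P_{q,\mathcal I}$. Set $Q(\varrho)=P(\varrho)P(\varrho)^\top$ and define the polynomials
$$\chi(\varrho)=\frac{\det Q(\varrho)}{\det Q(1)},\qquad\omega(\varrho)=\chi(\varrho)d+\frac{P(\varrho)^\top\operatorname{adj}Q(\varrho)}{\det Q(1)}\big(P(1)-P(\varrho)\big)d.$$
Then
$$\chi(1)=1,\qquad\omega(1)=d,\qquad P(\varrho)\omega(\varrho)=\chi(\varrho)P(1)d.\tag{13}$$
By (2), the following hold uniformly in $q$. The degrees are bounded, the coefficients of $\chi$ are $O(1)$, those of $\omega$ are $O(\|d\|)$, and $\chi\ge c$ on $[1,\rho]$.

**Step 2: A scalar profile.** For $\kappa\in(0,1]$, define $\Phi(t)=0$ for $t\ge0$ and $\Phi'(t)=-\min\{\kappa|t|,\ln\rho\}$ for $t\le0$. Put $\theta^0_t=e^{-\Phi(t)}$ and $\varrho_t=e^{-\Phi'(t)}\in[1,\rho]$. Since $\Phi'$ is $\kappa$-Lipschitz,
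$$(\chi(\sigma)\theta^0)_t=\theta^0_t\big(\chi(\varrho_t)+O(\kappa)\big).$$
This is nonnegative for small $\kappa$. Since $\chi(\varrho_t)\le1+C|\Phi'(t)|$ and $\Phi'^2\le2\kappa\Phi$, it is also at most $1+C\sqrt\kappa$. Fix $\kappa$, depending on $R'$, so that it lies in $[0,1+1/(4R')]$.

For $t\le0$ we have $\theta_t^0\le C(R')\rho^t$. Let $\theta$ be $\theta^0$ with all entries before time $-\lceil\log_\rho R\rceil-N'$ set to zero. For sufficiently large $N'=N'(R')$, this changes $\chi(\sigma)\theta^0$ by at most $1/(4RR')$. Hence $\vartheta=\chi(\sigma)\theta$ takes values in $[-1/(4R),\,1+1/(2R')]$. By (12),
$$\frac{s_i(q)}{2R'}\le(1-\vartheta_t)s_i(q)+\vartheta_ts_i(q')\le4R\,s_i(q).\tag{14}$$

**Step 3: An approximate trajectory.** Put $\hat w=q+\omega(\sigma)\theta$. For a suitable $N=\lceil\log_\rho R\rceil+N_1(R')\ge n$, we have $\hat w_t=q$ for $t\le-N$ and $\hat w_t=q'$ for $t\ge0$. Since $q$ and $q'$ are steady states,
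$$P(1)d=\big(0,\ s_{\mathcal I}(q')-s_{\mathcal I}(q)\big)+O(\|d\|^2).$$
By (13), $P(\sigma)(\hat w-q)=\vartheta P(1)d$. Taylor's theorem then gives, for $i\in\mathcal I$,
$$f(\hat w_t)-\hat x_{t+1}=O(\|d\|^2),\qquad s_i(\hat w_t)=(1-\vartheta_t)s_i(q)+\vartheta_ts_i(q')+O(\|d\|^2).$$

**Step 4: Correction.** From here on, constants may depend on $N$. Applying $\hat u_{-N},\dots,\hat u_{-1}$ from the state of $q$ misses the state of $q'$ by $O(\|d\|^2)$. By Assumption 1(i) and compactness, the derivative of the final state with respect to these inputs is uniformly surjective for small $\|d\|$. Graves' theorem gives an input correction of size $O(\|d\|^2)$ that reaches the state of $q'$ exactly.

The resulting trajectory is within $O(\|d\|^2)$ of $\hat w$. For large $K$, (12) and (14) give $0\le s_i(w_t)\le Ks_i(q)$ for $i\in\mathcal I$. The other slacks exceed $c_0$ at $q$ and change by $O(\|d\|)=O(K^{-1/2})$, so they satisfy the same bounds. ∎

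We now prove Lemma 3.

*Setpoints.* Apply Graves' theorem at $\bar w$ to the map $w\mapsto(f(w)-x,\,s_{\mathcal I^+(\bar w)}(w))$. Since $0<b_i-s_i(\bar w)\le a$, for small $a$ it gives a steady state within $C_0a$ of $\bar w$ whose slacks in $\mathcal I^+(\bar w)$ equal $b_i$. The other slacks exceed $c_0$ at $\bar w$ and change by $O(a)$. Thus (9) holds once $M$ is large, and $C_0$ is independent of $M$ and $\Lambda$.

*Properties of the desired slacks.* Complementarity, $Ma\le1$ and the bound on $\mu$ give
$$\mu_ib_i\le Ma^2,\qquad b_i\ge cMa^2,\qquad1\le\frac{b_i(L,a')}{b_i(L,a)}\le\Big(\frac{a'}a\Big)^2\ \text{ for }a'\ge a,$$
with $c$ independent of $M$. Put $\nu=s_i(\bar w)-\mu_i/M$. Then $b_i=a+\nu$ for $\nu\ge0$ and $b_i=a^2/(a-\nu)$ for $\nu<0$. Hence $\ln b_i$ is $(1/a)$-Lipschitz in $\nu$. Consequently, $\Delta(L,L')\le a$ implies $b_i(L',a)/b_i(L,a)\in[1/3,3]$.

*Local transitions.* For (a), use Lemma 4 with $R=4\Lambda^2$ and $R'=4$. This gives the bound on $N_c$, with $N_0$ independent of $\Lambda$. For (b) with $\Delta(L,L')\le a$, use $R=R'=12\Lambda^2$. In both cases,
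$$\|q'-q\|\le(1+C_0+C_0\Lambda)a,\qquad s_i(q)\ge cMa^2,\qquad a\le1/M.$$
So (12) holds if $M$ is chosen large enough, given $\Lambda$. Lemma 4, (6) and $\mu_ib_i\le Ma^2$ then yield (10).

*Transitions from the top level.* Let $a=1/M$. All setpoints concerned, and the initial steady state, lie in a compact subset of $\mathcal E^\circ$. By Lemma 4, every point of $\mathcal E^\circ$ has a neighborhood in which any two steady states are joined by a transition of bounded length. Connectedness and compactness give a uniform length for all pairs in the compact subset. Shorter transitions are extended by resting, so that all transitions in (b) have one length $N_m$. Finally, (10) holds because $a$ is a constant. ∎

### B. Proof of Theorem 1

For an admissible trajectory from the initial state, let $J$ be its cost and let $X=\sum_{t<T}\|w_t-\bar w_t\|^2$. By the definition of $r_t$,
$$J=\sum_tL_t(\zeta_t)+\sum_tr_t(w_t)+\sum_t\lambda_t^\top(x_{t+1}-x_t).$$
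Summation by parts gives
$$J-\Gamma-\sum_tr_t(w_t)=-\sum_{t=1}^{T-1}(\lambda_t-\lambda_{t-1})^\top(x_t-\bar x_t)+O(1).$$
Hence, by (5),
$$\Big|J-\Gamma-\sum_tr_t(w_t)\Big|\le C\big(1+\sqrt{SX}\big).\tag{15}$$

*Lower bound.* Assumption 1(ii) and (5) give
$$X\le C\Big(1+S+\sum_t\|z_t-\zeta_t\|^2\Big).\tag{16}$$
Fix an integer $N$. Choose a residue class modulo $N$ whose times contribute at most $X/N$ to $X$. Consider a block $[\tau,\tau+N)$ with $\tau$ in this class and $\tau+N<T$, and let $D=\sum_{\tau<t\le\tau+N}\delta_t$. Summing (4) for the frozen cost $L_\tau$ over the block gives
$$\sum r_\tau(w_t)\ge\frac\alpha2\sum\|z_t-\zeta_\tau\|^2-c_V\|x_\tau-\bar x_\tau\|^2-c_V\|x_{\tau+N}-\bar x_\tau\|^2.$$
Using (5) and (7), we obtain
$$\begin{aligned}\sum r_t(w_t)\ge{}&\frac\alpha4\sum\|z_t-\zeta_t\|^2-CD\sum\|w_t-\bar w_t\|-CND^2\\&-2c_V\big(\|w_\tau-\bar w_\tau\|^2+\|w_{\tau+N}-\bar w_{\tau+N}\|^2\big).\end{aligned}$$
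The blocks cover all but at most $2N$ times. Adding them and using (16) gives
$$\sum_tr_t(w_t)\ge(c-4c_V/N)X-C_N\big(1+S+\sqrt{SX}\big),$$
where $c$ is independent of $N$. Fix $N\ge8c_V/c$. Then (15) and Young's inequality give $J\ge\Gamma-C(1+S)$.

*Upper bound.* Use Lemma 3 with $\Lambda=2$, and continue the costs as constants after time $T-1$. Define
$$e_k=C_1\!\!\sum_{kN_m<t\le(k+1)N_m}\!\!\delta_t,\qquad a_k=\min\Big\{\frac1M,\ \max\big\{2^{-k},\ \max_j2^{-|k-j|}e_j\big\}\Big\}.$$
Then $a_0=1/M$, consecutive levels differ by a factor of at most $2$, and $\sum_k(a_k^2+e_k^2)\le C(1+S)$. For each $k$, we have $a_k\ge e_k$ or $a_k=1/M$.

Lemma 3(b) therefore gives an admissible trajectory that reaches the state of $q(L_{kN_m},a_k)$ at time $kN_m$ for every $k\ge1$. By (5), (7) and (10), both $r_t(w_t)$ and $\|w_t-\bar w_t\|^2$ are at most $C(a_k^2+e_k^2)$ in block $k$. Now (15) gives $J^*\le\Gamma+C(1+S)$. ∎

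### C. Proof of Theorem 2

Fix $\rho\in(\bar\rho,\rho_*)$ and a small $\eta>0$. Lemma 3 shows that the algorithm is well defined and satisfies the constraints. Continue the costs as constants after time $T-1$, and let $1=t_1<t_2<\dots$ be the times at which moves start. There are at most $j_{\max}$ consecutive climbs, so
$$t_{k+1}-t_k\le H:=N_m+j_{\max}N_c.$$
Since $N_0$ is independent of $\Lambda$, we can fix $\Lambda$ so large that
$$H\le(1+\eta)\log_\rho(1/\varepsilon)+C.\tag{17}$$

The initial rest and the first move contribute $O(1)$ to all sums below. Every later time $t$ lies in one interval $[t_k+N_m,\,t_{k+1}+N_m)$. The operation in progress at this time started from a setpoint $q(L_{t_k-1},a_t)$. Put $D_t=\sum_{j=t_k}^t\delta_j$. By (5), (7) and (10),
$$r_t(w_t)\le\frac{1+\eta}{2\alpha}D_t^2+Ca_t^2,\qquad\|w_t-\bar w_t\|^2\le C(D_t^2+a_t^2).\tag{18}$$

*The sum of $D_t^2$.* Let $S_k=\sum_{t_k\le t<t_{k+1}}\delta_t^2$. The discrete Wirtinger inequality [21] states that the partial-sum operator on $\mathbb R^H$ has norm
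$$\frac1{2\sin(\pi/(4H+2))}\le\frac{2(H+1)}\pi.$$
Hence the times in $[t_k+N_m,t_{k+1})$ contribute at most $4(H+1)^2S_k/\pi^2$. At each of the next $N_m$ times, $D_t^2\le2H(S_k+S_{k+1})$. Therefore
$$\sum_tD_t^2\le\Big(\frac{4H^2}{\pi^2}+CH\Big)S.\tag{19}$$

*The sum of $a_t^2$.* By (5), a climb between $t_k$ and $t_{k+1}$ starts from a level $a<C_1\sqrt{HS_k}$. These levels increase geometrically, so their squares add up to at most $CHS_k$. Thus all climbs together increase $a^2$ by at most $CHS$.

A move from a level $a>a_{\min}$ decreases $a^2$ by at least $\frac34a^2$. The squared levels of these moves therefore add up to at most $C(1+HS)$. The remaining moves have $a^2=a_{\min}^2\le\varepsilon$. Every operation has bounded length, so
$$\sum_{t<T}a_t^2\le C(1+HS+\varepsilon T).\tag{20}$$

*Conclusion.* By (18)–(20), $X\le C(1+H^2S+\varepsilon T)$. Combining (15), Theorem 1 and (18)–(20) gives
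$$\mathcal R\le(1+\eta)\frac{2H^2}{\pi^2\alpha}S+C(1+HS+\varepsilon T).$$
Use $CH\le\eta H^2+C^2/(4\eta)$ and (17). Since $\rho>\bar\rho$, the claim follows for sufficiently small $\eta$. ∎

### D. Proof of Theorem 3

Put $\varepsilon=S/T$. Statement (i) and the upper bounds follow from Theorem 2 by letting $\bar\rho\to\rho_*$. It remains to prove the lower bounds. We write $\rho=\rho_*$, and $o(\cdot)$ refers to $\varepsilon\to0$.

**Step 1: Two identities.** Let $(v,\gamma)$ be a nonzero left null vector of $P_{\bar w}(\rho)$, where $\bar w\in\mathcal E$ has the active set $\mathcal I$. Controllability implies $\gamma\ne0$, so we may assume $\gamma_j>0$ for some $j\in\mathcal I$. In case (iii), we take $\gamma\ge0$. Put $\zeta=g(\bar w)$ and $\xi_t=v^\top(x_t-\bar x)$. Along admissible trajectories,
$$\sum_{i\in\mathcal I}\gamma_is_i(z_t)=\rho\xi_t-\xi_{t+1}+O(\|w_t-\bar w\|^2).\tag{21}$$
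In case (iii), linearity and concavity also give
$$\gamma_js_j(z_t)\le\rho\xi_t-\xi_{t+1}.\tag{22}$$

Let $\dot w$ minimize $\|g'(\bar w)\dot w\|$ subject to $P_{\bar w}(1)\dot w=(0,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. The minimum is positive because $s_j$ depends only on $z$. Rescale $\dot w$ so that $d=g'(\bar w)\dot w$ has norm one.

By minimality, $d^\top g'(\bar w)$ vanishes on $\ker P_{\bar w}(1)$. It is therefore a combination of the rows of $P_{\bar w}(1)$. So, for some $\hat v$ and $\hat\gamma$,
$$d^\top(z_t-\zeta)=\hat v^\top(x_{t+1}-x_t)+\hat\gamma^\top s_{\mathcal I}(z_t)+O(\|w_t-\bar w\|^2).\tag{23}$$

**Step 2: The costs.** By Assumption 2, there is a $C^1$ curve of steady states that starts at $\bar w$ with velocity $\dot w$ and keeps $s_i=0$ for $i\in\mathcal I\setminus\{j\}$. It is admissible for small parameters $\theta\ge0$. Its image under $g$ is $\zeta(\theta)=\zeta+\theta d+o(\theta)$. Consider
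$$L^{\theta,\nu}(z)=\frac{\alpha'}2\|z-\zeta(\theta)\|^2+\nu s_j(z)+\bar\mu\sum_{i\in\mathcal I\setminus\{j\}}s_i(z),\qquad0\le\nu\le\bar\mu,\quad\nu\theta=0.$$
Fix $\alpha'\in(\alpha,l_z)$ with $\alpha'\operatorname{diam}Z<G$, and then fix $\bar\mu>0$ small enough. These costs are then $\alpha$-strongly convex on $\operatorname{conv}Z$ and satisfy Assumption 3 with $V=0$. They are nonnegative on $Z$ and vanish at $\zeta(\theta)$. Thus $\Gamma=0$, and Theorem 1 gives
$$J^*\le C(1+S).\tag{24}$$

**Step 3: The random cost sequence.** Fix $\eta\in(0,1)$ and set
$$\begin{aligned}\text{case (ii):}&\quad\ell=\big\lfloor\tfrac{1-\eta}3\log_\rho(1/\varepsilon)\big\rfloor,&&\beta=\varepsilon^{1/3};\\ \text{case (iii):}&\quad\ell=\big\lfloor(1-\eta)\log_\rho(1/\varepsilon)\big\rfloor,&&\beta=\ell^{-2}.\end{aligned}$$
In both cases, $\ell\to\infty$ and $\beta\ell\to0$.

The *base cost* is $L^{0,\beta/\ell}$. An *excursion* starting at time $\tau$ uses $L^{\theta_k,0}$ at time $\tau+k$, where
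$$\theta_k=\beta\sin\frac{\pi k}{2\ell},\qquad0\le k\le\ell.$$
Then $\theta$ returns linearly to zero in $\ell^2$ steps, after which the base cost resumes. The return and the two switches of $\nu$ contribute $O(\beta^2/\ell^2)$ to the squared variation. An excursion therefore contributes at most
$$S_e=(1+o(1))\frac{\pi^2\alpha'^2\beta^2}{8\ell}.$$

Since $S_e\to0$ and $S\ge1$, the number $n_e=\lfloor S/S_e\rfloor$ equals $(1-o(1))S/S_e$. Use $n_e$ episodes of length
$$E=\lfloor T/n_e\rfloor\ge c\beta^2/(\ell\varepsilon),$$
and the base cost at all remaining times. Note that $E/\ell^2\to\infty$. Each episode contains one excursion. Its starting time $\tau$ is uniform in the first half of the episode and independent of everything else. The total squared variation is at most $S$.

Now condition on the controller's random numbers and on the earlier episodes. Count time from the start of the current episode, and let $\Theta=\alpha'\beta^2\ell$.

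**Step 4: Before the excursion.** Consider the trajectory that the controller would produce if the base cost continued. The actual trajectory agrees with it up to time $\tau$. Let $t^*\le E$ be the largest time such that its cost on $[0,t^*)$ is at most $\Theta$. If $\tau>t^*$, the actual episode costs more than $\Theta$.

Suppose $t^*>n$. The form of the base cost and Assumption 1(ii) give
$$\sum_{t\le t^*-n}\Big(\sum_{i\in\mathcal I}s_i(z_t)+\|w_t-\bar w\|^2\Big)\le C\beta\ell^2,\qquad|\xi_{t^*-n}|\le C\beta\sqrt\ell.$$
By (21), $|\xi_t|$ is at most $\rho^{-1}|\xi_{t+1}|$ plus $C$ times the summand above. Adding these inequalities gives $\sum_{t<t^*-n}|\xi_t|\le C\beta\ell^2$. Hence at most $CE/\ell$ of these times have $|\xi_t|>\beta\ell^3/E$.

For any value of $t^*$, it follows that with probability $1-o(1)$ either the episode costs more than $\Theta$ or
$$|\xi_\tau|\le\beta\ell^3/E\le C\varepsilon\ell^4/\beta.\tag{25}$$

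**Step 5: During the excursion.** Suppose that (25) holds and that the episode costs at most $\Theta$. For $\tau\le t\le\tau+2\ell$, we then have
$$\|w_t-\bar w\|\le C\beta\sqrt\ell,\qquad s_i(z_t)\le C\beta^2\ell\quad(i\in\mathcal I\setminus\{j\}).\tag{26}$$
Multiply (21) at time $\tau+k$ by $\rho^{-k-1}$ and add over $0\le k<2\ell$. The terms in $\xi$ telescope, and we obtain
$$\gamma_j\sum_{k<2\ell}\rho^{-k-1}s_j(z_{\tau+k})\le|\xi_\tau|+C\rho^{-2\ell}\beta\sqrt\ell+C\beta^2\ell.$$
All terms on the left are nonnegative. Therefore, for $k\le\ell$,
$$s_j(z_{\tau+k})\le C\beta\Big(\frac{\rho^\ell\varepsilon\ell^4}{\beta^2}+\rho^{-\ell}\sqrt\ell+\rho^\ell\beta\ell\Big).$$
In case (ii), $\rho^\ell\le\varepsilon^{-(1-\eta)/3}$, so the bracket tends to zero. In case (iii), we use (22) in place of (21), which removes the last term. Since $\rho^\ell\le\varepsilon^{-(1-\eta)}$, the bracket again tends to zero. Together with (26), this shows that all slacks in $\mathcal I$ are $o(\beta)$ for $k\le\ell$.

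Multiply (23) at time $\tau+k$ by $\theta_k$ and add over $k\le\ell$. The slack terms and the remainder contribute $o(\beta^2\ell)$. Since $\theta_k$ increases from $0$ to $\beta$, summation by parts and (26) bound the state terms by $C\beta^2\sqrt\ell$. Hence
$$\sum_{k\le\ell}\theta_k\,d^\top(z_{\tau+k}-\zeta)=o(\beta^2\ell).$$
Expanding the square gives
$$\sum_{k\le\ell}\|z_{\tau+k}-\zeta-\theta_kd\|^2\ge\sum_{k\le\ell}\theta_k^2-o(\beta^2\ell)=(1-o(1))\frac{\beta^2\ell}2.$$
Since $\zeta(\theta_k)=\zeta+\theta_kd+o(\beta)$, the episode costs at least $(1-o(1))\alpha'\beta^2\ell/4$.

**Step 6: Conclusion.** By Steps 4 and 5, each episode has conditional expected cost at least $(1-o(1))\alpha'\beta^2\ell/4$, uniformly over controllers and histories. With (24),
$$\mathbb E\,\mathcal R\ge(1-o(1))\frac S{S_e}\cdot\frac{\alpha'\beta^2\ell}4-C(1+S)=(1-o(1))\frac{2}{\pi^2\alpha'}\,S\ell^2.$$
Some fixed cost sequence has at least this expected regret. Letting $\alpha'\to\alpha$ and $\eta\to0$ gives the constant $1/9$ in case (ii) and the constant $1$ in case (iii). ∎

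## REFERENCES

[1] M. Nonhoff and M. A. Müller, "Online convex optimization for data-driven control of dynamical systems," *IEEE Open J. Control Syst.*, vol. 1, 2022. arXiv:2204.13680.

[2] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," *Proc. American Control Conf.*, 2021. arXiv:2005.11308.

[3] M. Nonhoff, J. Köhler, and M. A. Müller, "Online convex optimization for constrained control of nonlinear systems," arXiv preprint, 2024.

[4] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

[5] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," *Proc. AAAI*, 2021. arXiv:2010.04891.

[6] V. Hebbar, S. Hutchinson, M. Alizadeh, and C. Langbort, "Steady-state based approach to online non-stochastic control," arXiv:2604.17686, 2026.

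[7] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," *Proc. NeurIPS*, 2019. arXiv:1906.11378.

[8] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *Proc. NeurIPS*, 2017.

[9] G. Goel and B. Hassibi, "Online estimation and control with optimal pathlength regret," arXiv:2110.12544, 2021.

[10] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," *Proc. NeurIPS*, 2022. arXiv:2210.12312.

[11] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

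[13] M. A. Müller, D. Angeli, and F. Allgöwer, "On necessity and robustness of dissipativity in economic model predictive control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[14] M. Zanon and T. Faulwasser, "Economic MPC without terminal constraints: Gradient-correcting end penalties enforce asymptotic stability," *J. Process Control*, vol. 63, 2018.

[15] K. Lau, R. H. Middleton, and J. H. Braslavsky, "Undershoot and settling time tradeoffs for nonminimum phase systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[16] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, vol. 38, 2002.

[17] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] M. V. Berry, "Quantal phase factors accompanying adiabatic changes," *Proc. R. Soc. Lond. A*, vol. 392, 1984.

[19] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

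[20] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

[21] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.
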